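# $K$-user Symmetric Interference Channels: Exact Secure Degrees of Freedom Outside Rational and Quadratic Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the real symmetric $K$-user ($K\ge3$) Gaussian interference channel with confidential messages, with unit cross gains and a fixed direct gain $b\neq0$. For $K\ge4$, the secure degrees of freedom of the sum rate equal $\frac{K(K-2)}{2K-2}$ if and only if $b$ is irrational. For $K=3$, they equal $1$ if and only if $b$ is neither rational nor quadratic. Every remaining gain gives less, and for fixed $K$ the loss is of order $1/\log(2\mathcal H)$, where $\mathcal H$ is the height of $b$. The converse holds at every power. It shows that the symmetric channel has strictly fewer secure degrees of freedom than a channel with generic gains. As a by-product, we find the secrecy sum capacity to within a constant for gains that satisfy a Diophantine condition.

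## I. INTRODUCTION

When several pairs of users share a wireless medium, each receiver overhears messages meant for the others. The interference that hampers decoding can also hide these messages. The interference channel with confidential messages captures this tension, and its secure degrees of freedom measure the outcome at high power.

For frequency-selective channels with random gains, Koyluoglu, El Gamal, Lai and Poor [2] achieve $\frac{K(K-2)}{2K-2}$ secure degrees of freedom for the sum rate. For static channels, Xie and Ulukus [3] prove that the exact value is $\frac{K(K-1)}{2K-1}$ for almost all gain matrices. Without secrecy constraints, static channels are known to be sensitive to whether their gains are rational [4]–[7].

The static symmetric channel has direct gains $b$ and cross gains $1$. He and Yener [1] show that layered nested lattice codes give it positive secure degrees of freedom when $|b|$ is small enough or large enough. Their lower bound, for $K=3$, is below $3/4$ for every $b$, and tends to $3/4$ as $|b|\to0$ or $\infty$. Symmetric gain matrices form a set of measure zero, so the achievability result of [3] does not cover them. The converse of [3] does apply, and gives $6/5$ for $K=3$. We know of no better bounds for this channel.

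In this paper we close the gap. Define

$$
d_K=\begin{cases}1,&K=3,\\[2pt] \dfrac{K(K-2)}{2K-2},&K\ge4.\end{cases}\tag{1}
$$

We prove that the secure degrees of freedom are at most $d_K$ for every $b\ne0$. Equality holds exactly when $b$ is irrational and, if $K=3$, not quadratic. For all other gains we determine the loss up to a factor that depends only on $K$. Since $d_K<\frac{K(K-1)}{2K-1}$, the generic value is never attained on the symmetric channel.

The main new ingredient is the converse. It adds independent, rescaled copies of the codewords to a received signal, and uses the fact that a common direct gain can be factored out of such a sum. Its tools are the submodularity of the entropy of independent sums [8], [9] and, for the exceptional gains, the entropy form of Ruzsa's triangle inequality [10]. The achievable schemes combine layered coding [1], [6], real interference alignment [4], [5] and structured cooperative jamming [3], [11].

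Section II gives the model. Section III derives achievable secrecy rates, and Section IV derives the upper bound and a constant-gap result. Section V treats the exceptional gains, states the main theorem and compares it with earlier results. Section VI concludes.

## II. SYSTEM MODEL

Destination node $j\in\{1,\dots,K\}$ receives

$$
Y_j=bX_j+\sum_{i\ne j}X_i+Z_j .\tag{2}
$$

Here $b\neq0$ is a fixed real number known to all nodes, and the noises are independent standard Gaussian variables. The messages $W_1,\dots,W_K$ are independent and uniform. Source node $i$ uses private randomness to map $W_i$ to $X_i^N$, with $\mathbb E\|X_i^N\|^2\le NP$.

Destination node $j$ must decode $W_j$ with vanishing error probability. As in [1], we also require

$$
\lim_{N\to\infty}\frac1N I(W_{-j};Y_j^N)=0,\qquad j=1,\dots,K,\tag{3}
$$

where $W_{-j}$ denotes all messages except $W_j$.

Logarithms are to base 2. Let $C(P)$ be the supremum of the achievable sum rates. Let $\underline d(b)$ and $\overline d(b)$ be the lower and upper limits of $C(P)/(\frac12\log P)$ as $P\to\infty$. When they agree, their common value is the secure degrees of freedom.

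Put $s=2$ if $K=3$, and $s=1$ if $K\ge4$. The *height* of $b$ is

$$
\mathcal H=\min\Big\{\max_k|n_k|:\ (n_0,\dots,n_s)\in\mathbb Z^{s+1}\setminus\{0\},\ \sum_{k=0}^s n_kb^k=0\Big\},\tag{4}
$$

with $\mathcal H=\infty$ if there is no such relation. Thus $\mathcal H$ is finite exactly when $b$ is rational, or when $K=3$ and $b$ is quadratic. If $b=p/q$ in lowest terms, then $\mathcal H=\max(|p|,|q|)$.

## III. ACHIEVABLE SECRECY RATES

We first describe the scheme for $K=3$, and then the changes needed for $K>3$. In both cases, fix an integer $Q\ge2$ with

$$
K(Q-1)<\mathcal H.\tag{5}
$$

### A. Source Node

Each input is a weighted sum of $M$ layers. To choose the weights, let

$$
\mathcal D=\Big\{\sum_{k=0}^sn_kb^k:\ n_k\in\mathbb Z,\ |n_k|\le K(Q-1)\Big\}.
$$

This set has at most $\Lambda=(2KQ)^{s+1}$ elements. By (5), only the zero coefficient vector represents $0$. Let $\lambda$ be the smallest magnitude of a nonzero element, and let $\Gamma=4\Lambda^M/\lambda$.

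Draw $\gamma_1,\dots,\gamma_M$ independently and uniformly from $[\Gamma,2\Gamma]$. Any nonzero $z\in\mathcal D^M$ has a coordinate of magnitude at least $\lambda$, so

$$
\Pr\Big(\Big|\sum_m\gamma_mz_m\Big|<1\Big)\le\frac{2}{\Gamma\lambda}=\frac1{2\Lambda^M}.
$$

By the union bound, we can fix weights such that

$$
\Big|\sum_{m=1}^M\gamma_mz_m\Big|\ge1\qquad\text{for every nonzero }z\in\mathcal D^M.\tag{6}
$$

Source node $i$ transmits

$$
X_i=\sum_{m=1}^M\gamma_mx_{i,m}.\tag{7}
$$

For $K=3$, omitting the layer index, we take

$$
x_i=u_i+bv_i.\tag{8}
$$

All symbols are independent and uniform on $\{0,\dots,Q-1\}$. The symbols $u_i$ are used for jamming, and $V_i=(v_{i,1},\dots,v_{i,M})$ carries information.

The amplitude of (7) is $O(M\Lambda^M)$ for fixed $K$, $b$ and $Q$. The power constraint can therefore be met with

$$
M=(1+o(1))\,\frac{\frac12\log P}{(s+1)\log(2KQ)}\qquad(P\to\infty).\tag{9}
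$$

### B. Destination Node

Before weighting, one layer contributes

$$
\sum_{i\ne j}u_i+b\Big(u_j+\sum_{i\ne j}v_i\Big)+b^2v_j\tag{10}
$$

to $Y_j$. The three integer coefficients lie in $[0,K(Q-1)]$. By (5) and (6), two different arrays of coefficients for the $M$ layers give noiseless outputs at least $1$ apart.

The pair $(Y_j,\lfloor Z_j\rfloor)$ confines the noiseless output to a half-open interval of length $1$. It therefore determines all the coefficients, and in particular $V_j$. With the absolute constant $c_0=H(\lfloor Z_j\rfloor)<\infty$, we obtain

$$
I(V_j;Y_j)\ge M\log Q-c_0.\tag{11}
$$

### C. Equivocation Rate

In (10), source node $j$ jams the other users' information symbols at its own destination, as in the two-user scheme of [11]. For $i\ne j$, put $E_{ij}=(v_{i,m}+u_{j,m})_{m=1}^M$. Then $Y_j$ is a function of $E_{ij}$ and of variables independent of $(V_i,E_{ij})$. Moreover,

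$$
I(V_i;E_{ij})\le M\log\frac{2Q-1}{Q}\le M.\tag{12}
$$

As in [3], an outer code removes this leakage. We use the standard random coding result for a memoryless wiretap channel [12, Sec. 22.1]. Let the channel have a finite-valued input $V$, a main output $Y$ and a finite-valued eavesdropper output $E$. Draw an i.i.d. codebook of rate $R+R'<I(V;Y)$. Give each message a bin of rate $R'>I(V;E)$, and send a uniformly chosen word from the bin. Then the error probability and the leakage rate, averaged over the codebook, both vanish. A real-valued $Y$ is handled by quantization.

Let each user draw such a codebook for $V_i$ independently, with $R'>\max_{j\ne i}I(V_i;E_{ij})$. The jamming symbols are drawn afresh at each use. Averaged over the other codebooks, the channel from $V_i$ to $Y_i$ is memoryless, so the result applies. For fixed codebooks, independence of the messages gives

$$
I(W_{-j};Y_j^N)\le\sum_{i\ne j}I(W_i;Y_j^N\mid W_{-i})\le\sum_{i\ne j}I(W_i;E_{ij}^N).
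$$

Hence some sequence of codebooks meets all the reliability and secrecy constraints. By (11) and (12), each user achieves any nonnegative rate below

$$
M(\log Q-1)-c_0.\tag{13}
$$

### D. $K>3$

Now each user devotes a fraction $1/(K-1)$ of its signal to jamming. The same share appears in [1] and [2].

Group the channel uses into blocks of length $K-1$. For $i<K$, let $g_i$ be the $i$th unit vector of $\mathbb Z^{K-1}$, and let $g_K=(1,\dots,1)$. Any $K-1$ of these vectors are linearly independent. Replace (8) by

$$
x_i=u_ig_i+v_i.\tag{14}
$$

Here $u_i$ is as before, and $v_i$ is uniform over the vectors in $\{0,\dots,Q-1\}^{K-1}$ whose coordinate $\min(i,K-1)$ is zero. That coordinate of $x_i$ equals $u_i$, so $x_i$ determines $v_i$.

One layer contributes $\sum_{i\ne j}x_i+bx_j$ at destination node $j$. The entries of $\sum_{i\ne j}x_i$ and of $x_j$ lie in $[0,K(Q-1)]$. Applying Section III-B to each coordinate gives, per block,

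$$
I(V_j;Y_j)\ge M(K-2)\log Q-(K-1)c_0.
$$

Let $E_{ij}$ now consist of the vectors $v_i+\sum_{k\ne j}u_kg_k$ of all layers. Again $Y_j$ is a function of $E_{ij}$ and of variables independent of $(V_i,E_{ij})$. Each of these vectors has entries in $[0,3(Q-1)]$. Given $v_i$, its entropy is $(K-1)\log Q$, by linear independence. Therefore

$$
I(V_i;E_{ij})\le M(K-1)\log3.
$$

We apply the outer code to blocks and divide by $K-1$. Together with (13), this shows that for every $K\ge3$,

$$
C(P)\ge M\big[(s+1)d_K\log Q-K\log3\big]-Kc_0,\tag{15}
$$

provided that (5), (6) and the power constraint hold. Since $d_K\le K/2$, (9) and (15) give

$$
\underline d(b)\ge d_K-\frac{K\log(6K)}{2\log(2KQ)}.
$$

If $\mathcal H=\infty$, let $Q\to\infty$. If $K<\mathcal H<\infty$, take $Q=\lceil\mathcal H/K\rceil$. If $\mathcal H\le K$, the right side of (16) below is negative. With the convention $1/\infty=0$, we have proved the following.

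*Theorem 1:* For every $K\ge3$ and $b\ne0$,

$$
\underline d(b)\ge d_K-\frac{K\log(6K)}{2\log(2\mathcal H)}.\tag{16}
$$

*Remark 1:* Scheme (14) also works for $K=3$, with $s$ replaced by $1$ throughout. It gives $\underline d(b)\ge3/4$ for every irrational $b$, including quadratic ones.

## IV. UPPER BOUND ON THE SECRECY SUM RATE

Fix $P$ and a sequence of reliable codes satisfying (3). Concatenate $K!$ independent uses of each code, one for each permutation of the users. This preserves the sum rate and all the constraints. We may therefore assume that every user has the same rate $R$, and that the quantities defined below are invariant under relabeling the users.

From now on we drop the superscript $N$, and $o(1)$ refers to $N\to\infty$. Put

$$
L=\tfrac12\log\big(1+(b^2+K-1)P\big),\qquad\beta=\big|\log|b|\big|.
$$

### A. Sums of Independent Copies

A *signal* is a pair $\mathsf A=(X,J)$, where $X$ is a random vector in $\mathbb R^N$ with finite second moment and $J$ is a finite-valued label. Write $t\mathsf A=(tX,J)$. The signal $\mathsf A\oplus\mathsf B$ is formed by taking *independent copies* of $\mathsf A$ and $\mathsf B$, adding the vectors and keeping both labels. This applies even when both come from the same user.

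With an independent $Z\sim\mathcal N(0,I_N)$, define

$$
\rho(\mathsf A)=\frac1N\big[h(X+Z\mid J)-h(Z)\big],\qquad
\rho(\mathsf A\mid\mathsf B)=\rho(\mathsf A\oplus\mathsf B)-\rho(\mathsf B).
$$

User $i$ supplies two signals. The first, $\mathsf X_i$, is its codeword with a constant label. The second, $\mathsf U_i=(X_i,W_i)$, represents the randomness left in the codeword when the message is known. Define

$$
\mu_i(\mathsf B)=\rho(b\mathsf X_i\oplus\mathsf B)-\rho(b\mathsf U_i\oplus\mathsf B).
$$

*Lemma 1:* For all signals $\mathsf A,\mathsf B,\mathsf T$:

(a) $0\le\rho(\mathsf A\mid\mathsf B\oplus\mathsf T)\le\rho(\mathsf A\mid\mathsf B)\le\rho(\mathsf A)$. Consequently, $\rho(\mathsf A\oplus\mathsf T\mid\mathsf B)\le\rho(\mathsf A\mid\mathsf B)+\rho(\mathsf T\mid\mathsf B)$.

(b) Dropping a label cannot decrease $\rho$, and $\mu_i(\mathsf B\oplus\mathsf T)\le\mu_i(\mathsf B)$.

(c) For $t\ne0$, the number $\rho(t\mathsf A)-\rho(\mathsf A)$ lies between $0$ and $\log|t|$. Hence scaling both signals by $t$ changes $\rho(\mathsf A)-\rho(\mathsf B)$ by at most $|\log|t||$.

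*Proof:* By independence,

$$
\begin{aligned}
N\rho(\mathsf A\mid\mathsf B)&=I(X_{\mathsf A};X_{\mathsf A}+X_{\mathsf B}+Z\mid J_{\mathsf A},J_{\mathsf B}),\\
N\mu_i(\mathsf B)&=I(W_i;bX_i+X_{\mathsf B}+Z\mid J_{\mathsf B}).
\end{aligned}
$$

Adding an independent signal degrades each observation, and conditioning reduces entropy. This gives (a) and (b). Part (a) is the submodularity inequality of [8], [9].

For (c), suppose $|t|\ge1$. Then

$$
N\rho(t\mathsf A)=I(X;X+Z/t\mid J)=h(X+Z/t\mid J)-h(Z)+N\log|t|.
$$

Adding independent Gaussian noise turns $Z/t$ into a copy of $Z$. Thus the mutual information is at least $N\rho(\mathsf A)$, and $h(X+Z/t\mid J)\le h(X+Z\mid J)$. For $|t|<1$, apply this to $t\mathsf A$ and $1/t$. ∎

We will use the signals

$$
\mathsf S=\bigoplus_i\mathsf X_i,\qquad \mathsf F_j=\bigoplus_{i\ne j}\mathsf X_i,\qquad \mathsf G_j=\bigoplus_{i\ne j}\mathsf U_i,
$$

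and the following nonnegative numbers, which do not depend on $j$:

$$
\begin{gathered}
a=\rho(\mathsf U_j),\qquad e=\rho(\mathsf X_j),\qquad \alpha=\rho(\mathsf G_j),\qquad f=\rho(\mathsf F_j),\\
y=\rho(b\mathsf X_j\oplus\mathsf F_j),\qquad \delta=\rho(b\mathsf U_j\mid\mathsf F_j),\qquad \epsilon=\rho(\mathsf X_j\mid\mathsf F_j).
\end{gathered}
$$

They satisfy

$$
y\le L,\qquad\delta\le a+\beta,\qquad(K-2)\epsilon\le f-e.\tag{17}
$$

The first bound follows from the power constraint, and the second from Lemma 1(a) and (c). For the third, build $\mathsf F_1$ from $\mathsf X_2$ by adding the other $K-2$ signals one at a time. By Lemma 1(a), each addition increases $\rho$ by at least $\epsilon$.

### B. Reliability and Secrecy

By Fano's inequality,

$$
R\le\mu_1(\mathsf F_1)+o(1)=y-f-\delta+o(1).\tag{18}
$$

Lemma 1(b) and (c) give $\mu_1(\mathsf F_1)\le\rho(b\mathsf X_1)-\rho(b\mathsf U_1)\le e-a+\beta$. Hence

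$$
R\le e-a+\beta+o(1).\tag{19}
$$

Adding (18) and (19), and using $y\le L$, we get

$$
2R+a+\delta+(f-e)\le L+\beta+o(1).\tag{20}
$$

Next, $I(W_{-1};Y_1\mid W_1)\le I(W_{-1};Y_1)+H(W_1\mid Y_1)=o(N)$. In our notation this reads

$$
\rho(b\mathsf U_1\oplus\mathsf F_1)-\rho(b\mathsf U_1\oplus\mathsf G_1)=o(1).\tag{21}
$$

The first term equals $f+\delta$, and the second is at most $\alpha+a+\beta$. Therefore

$$
f-\alpha\le a-\delta+\beta+o(1).\tag{22}
$$

### C. The Cost of Equal Direct Gains

Let $\mathsf B=\bigoplus_{i=3}^Kb\mathsf U_i$. Because all direct gains are equal, $b\mathsf U_2\oplus\mathsf B=b\mathsf G_1$. We add $\mathsf B$ to the signal received by destination node 2. Lemma 1(a) and (b) give

$$
\begin{aligned}
y&\le\rho(b\mathsf X_2\oplus\mathsf B\oplus\mathsf F_2)\\
&=\rho(b\mathsf G_1\oplus\mathsf F_2)+\mu_2(\mathsf B\oplus\mathsf F_2)\\
&\le\rho(b\mathsf G_1\oplus\mathsf F_2)+\mu_2(\mathsf B).
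\end{aligned}\tag{23}
$$

In the last term, we drop labels, factor out $b$ and apply (22):

$$
\mu_2(\mathsf B)\le\rho(b\mathsf F_1)-\rho(b\mathsf G_1)\le f-\alpha+\beta\le a-\delta+2\beta+o(1).\tag{24}
$$

Thus secrecy at destination node 1 limits what destination node 2 can learn about its own message.

For the other term in (23), Lemma 1(a) gives

$$
\rho(b\mathsf G_1\mid\mathsf S)\le\sum_{i=2}^K\rho(b\mathsf U_i\mid\mathsf F_i)=(K-1)\delta.\tag{25}
$$

Put $\kappa=\rho(\mathsf X_2\mid b\mathsf G_1\oplus\mathsf F_2)\ge0$. Since $\rho(\mathsf S)=f+\epsilon$,

$$
\rho(b\mathsf G_1\oplus\mathsf F_2)=\rho(b\mathsf G_1\oplus\mathsf S)-\kappa\le f+\epsilon+(K-1)\delta-\kappa.\tag{26}
$$

Substituting (24) and (26) into (23), and the result into (18), yields

$$
R+\kappa\le a+\epsilon+(K-3)\delta+2\beta+o(1).\tag{27}
$$

*1) $K=3$:* Add (20) and (27), and use $\epsilon\le f-e$. This gives

$$
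3R+\delta+\kappa\le L+3\beta+o(1).\tag{28}
$$

*2) $K>3$:* Write

$$
a+(K-3)\delta=\frac{K-2}{2}(a+\delta)+\frac{K-4}{2}(\delta-a).
$$

Since $\delta-a\le\beta$, (27) gives $R\le\frac{K-2}{2}(a+\delta)+\epsilon+\frac K2\beta+o(1)$. For $K\ge4$, this implies

$$
\frac{2R}{K-2}\le a+\delta+\epsilon+2\beta+o(1).
$$

Add this to (20), and use (17) and the identity $2+\frac2{K-2}=K/d_K$. We obtain

$$
\frac{KR}{d_K}+(K-3)\epsilon\le L+3\beta+o(1).\tag{29}
$$

The sum rate is $KR$, so (28) and (29) prove the following.

*Theorem 2:* For every $K\ge3$, $b\ne0$ and $P>0$,

$$
C(P)\le d_K\Big[\tfrac12\log\big(1+(b^2+K-1)P\big)+3\big|\log|b|\big|\Big].\tag{30}
$$

For some gains, a single layer comes within a constant of this bound.

*Corollary 1:* Suppose there is a $c>0$ such that $|\sum_{k=0}^sn_kb^k|\ge c\,(\max_k|n_k|)^{-s}$ for every nonzero integer vector $(n_0,\dots,n_s)$. Then, as $P\to\infty$,

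$$
C(P)=\frac{d_K}{2}\log P+O(1),
$$

where the constant depends only on $K$ and $b$.

*Proof:* The hypothesis implies $\mathcal H=\infty$. It also shows that $M=1$ and $\gamma_1=(KQ)^s/c$ satisfy (6). The input amplitude is then $O(Q^{s+1})$, so we may choose $Q$ with $(s+1)\log Q=\frac12\log P-O(1)$. Now compare (15) with (30). ∎

*Remark 2:* By Liouville's inequality, the hypothesis holds for every cubic irrational when $K=3$. When $K\ge4$, it holds for every badly approximable $b$, and in particular for every quadratic irrational.

## V. SECURE DEGREES OF FREEDOM

Theorems 1 and 2 settle the case $\mathcal H=\infty$. We now assume $\mathcal H<\infty$ and show that $d_K$ cannot be reached. Sumset inequalities were used to prove a loss at rational gains, without secrecy, in [4] and [6].

We keep the notation of Section IV, and put

$$
\ell=\log(2\mathcal H)\ge1,\qquad\tau=\big[L-KR/d_K\big]^+,\qquad\Delta(\mathsf A)=\rho(\mathsf A\mid\mathsf S),\qquad\theta=\Delta(\mathsf S).
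$$

We write $x\lesssim x'$ if, for all large $N$, $x\le x'+c$ with a constant $c$ that depends only on $K$ and $b$. Our aim is to prove

$$
R\lesssim360\,\ell\,\tau.\tag{31}
$$

Since $y\le\rho(b\mathsf X_2\oplus\mathsf S)=f+\epsilon+\Delta(b\mathsf X_2)$, (18) gives

$$
R\lesssim\epsilon+\Delta(b\mathsf X_2).\tag{32}
$$

We will bound $\Delta(b\mathsf X_2)$ using the integer relation satisfied by $b$.

### A. Rational Multiples

Part (a) of the next lemma is a form of Ruzsa's triangle inequality [10]. The logarithmic cost in part (b) follows the binary expansion idea used for sums of dilates in [13] and, for entropy, in [6].

*Lemma 2:* For every signal $\mathsf A$:

(a) For all real $t,t'$, we have $\Delta((t-t')\mathsf A)\le\Delta(t\mathsf A)+\Delta(t'\mathsf A)+\theta+\frac12$.

(b) If $t=p/q$ for integers with $|p|\le\mathcal H$ and $1\le q\le\mathcal H$, then $\Delta(t\mathsf A)\lesssim\Delta(\mathsf A)+14\ell\theta$.

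*Proof:* (a) Let $\mathsf A=(X,J)$. Let $\Sigma$ and $\Sigma'$ be independent copies of $\sum_iX_i+Z$, independent of $(X,J)$. Put $\Omega=\Sigma+(t-t')X$. Then

$$
h(\Sigma')=h(\Sigma'+t'X\mid X,\Sigma,J)\le h(\Sigma'+t'X\mid\Omega,J).
$$

Consequently,

$$
\begin{aligned}
h(\Omega\mid J)+h(\Sigma')&\le h(\Omega,\ \Sigma'+t'X\mid J)\\
&=h(\Sigma+\Sigma'+tX,\ \Sigma'+t'X\mid J)\\
&\le h(\Sigma+\Sigma'+tX\mid J)+h(\Sigma'+t'X\mid J).
\end{aligned}
$$

Subtract $2h(Z)$ and divide by $N$. The noise in $\Sigma+\Sigma'$ has variance $2$, so Lemma 1(c) gives

$$
2\rho(\mathsf S)+\Delta((t-t')\mathsf A)\le\rho(\mathsf S\oplus\mathsf S\oplus t\mathsf A)+\tfrac12+\rho(\mathsf S)+\Delta(t'\mathsf A).
$$

By Lemma 1(a), $\rho(\mathsf S\oplus\mathsf S\oplus t\mathsf A)\le\rho(\mathsf S)+\theta+\Delta(t\mathsf A)$. This proves (a).

(b) The case $t=0$ is trivial. Put $\phi(t)=\Delta(t\mathsf S)$, so that $\phi(0)=0$ and $\phi(1)=\theta$. For $t\ne0$, Lemma 1 gives

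$$
\Delta(t\mathsf A)\le\Delta(t\mathsf S\oplus t\mathsf A)\le\phi(t)+\rho(t\mathsf A\mid t\mathsf S)\le\phi(t)+\Delta(\mathsf A)+\big|\log|t|\big|.\tag{33}
$$

It remains to bound $\phi(p/q)$. Only finitely many multipliers occur below, all determined by $\mathcal H$, so $\lesssim$ absorbs their logarithms.

Taking $\mathsf A=t'\mathsf S$ in (33) gives $\phi(tt')\lesssim\phi(t)+\phi(t')$. Lemma 1(c) gives $\phi(1/t)\lesssim\phi(t)$. Part (a) gives

$$
\phi(-t)\lesssim\phi(t)+\theta,\qquad\phi(t+1)\lesssim\phi(t)+\phi(-1)+\theta\lesssim\phi(t)+3\theta.
$$

Hence $\phi(2)\lesssim4\theta$, and both $\phi(2m)$ and $\phi(2m+1)$ are $\lesssim\phi(m)+7\theta$. Induction on the binary digits of $m$ yields

$$
\phi(\pm m)\lesssim(2+7\log m)\theta\le7\ell\theta,\qquad1\le m\le\mathcal H.
$$

Thus $\phi(p/q)\lesssim\phi(p)+\phi(q)\lesssim14\ell\theta$, and (33) completes the proof. ∎

### B. $K>3$

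Here $b$ is rational. By (29), $\epsilon\le(K-3)\epsilon\lesssim\tau$. Lemma 1(a) gives $\Delta(\mathsf X_i)\le\epsilon$, and so

$$
\theta\le K\epsilon\le4(K-3)\epsilon\lesssim4\tau.
$$

By (32) and Lemma 2(b),

$$
R\lesssim2\epsilon+14\ell\theta\lesssim58\,\ell\tau,
$$

which implies (31).

### C. $K=3$

Here $b$ is rational or quadratic. By (28), $\delta+\kappa\lesssim\tau$. Using (25) and the definition of $\kappa$,

$$
\Delta(\mathsf X_2)\le\rho(b\mathsf G_1\mid\mathsf S)+\rho(\mathsf X_2\mid b\mathsf G_1\oplus\mathsf S)\le2\delta+\kappa\lesssim2\tau.
$$

By symmetry and Lemma 1, it follows that

$$
\Delta(\mathsf U_1)\lesssim2\tau,\qquad\theta\lesssim6\tau,\qquad\Delta(b\mathsf U_1)\le\delta\lesssim\tau.
$$

Take a relation attaining the minimum in (4), and multiply it by $b$ if $n_2=0$. This gives $b^2=tb-t'$, where $t$ and $t'$ are ratios of integers of magnitude at most $\mathcal H$. Both parts of Lemma 2 now apply:

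$$
\Delta(b^2\mathsf U_1)\lesssim\Delta(b\mathsf U_1)+\Delta(\mathsf U_1)+(28\ell+1)\theta\lesssim177\,\ell\tau.\tag{34}
$$

Let $\mathsf T=b^2\mathsf U_1\oplus b\mathsf U_3$. Dropping a label and scaling the secrecy relation (21) by $b$, we find

$$
\mu_2(\mathsf T)\le\rho(b^2\mathsf U_1\oplus b\mathsf F_1)-\rho(b^2\mathsf U_1\oplus b\mathsf G_1)\lesssim0.
$$

Together with (25) and (34), this gives

$$
\begin{aligned}
\Delta(b\mathsf X_2)&\le\Delta(b\mathsf X_2\oplus\mathsf T)
=\Delta(b\mathsf G_1\oplus b^2\mathsf U_1)+\mu_2(\mathsf T\oplus\mathsf S)\\
&\le2\delta+\Delta(b^2\mathsf U_1)+\mu_2(\mathsf T)\lesssim179\,\ell\tau.
\end{aligned}\tag{35}
$$

By (17) and (20), $2R+a+\epsilon\lesssim L$. Adding (32) gives $3R+a\lesssim L+\Delta(b\mathsf X_2)$. By (35), therefore, $a\lesssim180\,\ell\tau$. Finally, (19), (22) and Lemma 1(a) give

$$
R\lesssim e-a\le f-a\lesssim\alpha\le2a\lesssim360\,\ell\tau.
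$$

This proves (31) for $K=3$.

### D. Main Result

By (28) and (29), $\tau\lesssim L-KR/d_K$. Substituting this into (31) and solving for $KR$, we obtain

$$
KR\lesssim\Big(d_K-\frac{d_K^2}{d_K+360\,\ell K}\Big)L.
$$

Since $K/3\le d_K\le K/2$ and $\ell\ge1$, the subtracted term is at least $K/(3300\,\ell)$. Combining this with Theorems 1 and 2 gives the main theorem.

*Theorem 3:* For every $K\ge3$ and every real $b\ne0$,

$$
d_K-\frac{K\log(6K)}{2\log(2\mathcal H)}\ \le\ \underline d(b)\ \le\ \overline d(b)\ \le\ d_K-\frac{K}{3300\log(2\mathcal H)},\tag{36}
$$

where both subtracted terms are zero if $\mathcal H=\infty$. In particular:

1) For $K=3$, the secure degrees of freedom equal $1$ if and only if $b$ is neither rational nor a quadratic irrational.

2) For $K\ge4$, they equal $\frac{K(K-2)}{2K-2}$ if and only if $b$ is irrational.

### E. Comparison with Previous Results

Table I compares Theorem 3 with the upper bound of [3], which is the exact value for generic gains. The difference is positive for every $K\ge3$, and tends to $1/4$ as $K\to\infty$.

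TABLE I. Secure degrees of freedom of the sum rate

| $K$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Upper bound of [3] | $6/5$ | $12/7$ | $20/9$ | $30/11$ |
| Exact value for (2) when $\mathcal H=\infty$ | $1$ | $4/3$ | $15/8$ | $12/5$ |

For $K=3$, the lower bound of [1] is always below $3/4$. Theorem 1 and Remark 1 exceed it for every irrational $b$, and for all but finitely many rational $b$. They require neither weak nor strong interference. The constants in (36) are not optimized, and for rational gains of small height the bound of [1] can be larger than (16).

## VI. CONCLUSION

We have determined the secure degrees of freedom of the symmetric $K$-user Gaussian interference channel with confidential messages for every irrational direct gain when $K\ge4$, and for every gain that is neither rational nor quadratic when $K=3$. The converse shows that the symmetric channel has fewer secure degrees of freedom than a generic one. Each remaining nonzero gain incurs a further loss, of order $1/\log(2\mathcal H)$ for fixed $K$. A formula for the exact value at those gains remains open.
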